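# DecoyStream: A Lower Bound for Separating ℓ₂-Frequent Items with Equality-Testing Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

JoinSketch reduces the variance of inner-product estimation by keeping frequent items in small tables and sending the other items to a linear sketch. We ask how far a better replacement rule could take this design. We study tables that learn about keys only by testing arrivals for equality with stored keys. They may use randomness and unlimited side memory.

We prove that no constant number of entries suffices under worst-case arrival order. Suppose one item occurs at least T times and the other frequencies have ℓ₂ norm at most εT, for any fixed ε > 0. Finding that item takes log\* T − O(1) entries, even when T is known. Algorithms that hash keys are known to need only O(1) words. We also construct an equality-testing table that, given T, needs O(log log T) entries. The gap between the two bounds remains open.

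## 1 INTRODUCTION

The inner product of two frequency vectors is the size of the join of two data streams. On skewed data, most of the error of a linear sketch such as Fast-AGMS [2] comes from a few frequent items. JoinSketch, by Wang et al. [1], therefore places buckets of four or eight entries in front of the sketch. Its variance depends on the ℓ₂ norm of whatever the buckets fail to retain.

Wang et al. analyze one bucket that receives one frequent item, assuming that every other item occurs once. A guarantee for general streams needs more. The bucket should retain any item whose frequency is far above the ℓ₂ norm of the rest. One might hope to achieve this with a better rule and a few more entries.

Earlier work leaves this hope open. Sample-and-hold finds such an item in polylogarithmic space [3]. BPTree [4] finds it in O(1) words, but relies on hashing the keys. The authors of BPTree show that the sampling algorithm Pick-and-Drop [5] fails at this task, and they suggest that it cannot be repaired. We prove that every equality-testing algorithm with a constant number of stored keys fails.

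Our construction, DecoyStream, rests on one observation. A table cannot afford to discard a key that keeps recurring, because that key may be the frequent item. A slowly recurring decoy therefore occupies an entry while adding little to the ℓ₂ norm. The frequent item can arrive in dense bursts while the entry is occupied.

**Key Contributions:**

- We prove that an equality-testing table needs log\* T − O(1) entries in worst-case order, however large a constant separates the frequent item from the ℓ₂ norm of the rest (Theorem 5 and Corollary 6).
- When the other frequencies have squared norm at most kT², with T and the integer k ≥ 1 known, we show that O(k + log log T) entries suffice and Ω(k + log\* T) are necessary (Theorem 8 and Corollary 6).
- For every equality-testing table of constant size, we give streams on which JoinSketch with one array has essentially the variance of plain Fast-AGMS. Perfect separation would reduce that variance by an arbitrarily large factor (Corollary 9).

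These results are asymptotic. The constants are large, and we make no claim about streams of practical length.

## 2 BACKGROUND

### 2.1 Problem Definition

A stream $e_1,\dots,e_m$ has frequency vector $f$. For a designated key $x$, let $\sigma^2=\sum_{y\ne x}f_y^2$. All norms are $\ell_2$ norms.

A **$w$-entry table** has $w$ entries, each of which is empty or holds a key. When $e_t$ arrives, the table is told which entries hold $e_t$. It may then empty entries, move keys between entries, and write $e_t$ into entries. It learns nothing else about the keys, and we call the sequence of answers its *view*. The table may use private coins and unlimited side memory, which includes any counters. The stream does not depend on the coins.

For an integer $T\ge4$ and a real $k>0$, let $W(T,k)$ be the least $w$ for which some $w$-entry table has the following property. For every stream and every key $x$ with
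$$f_x\ge T,\qquad \sigma^2\le kT^2,$$
the table ends holding $x$ with probability at least $2/3$.

We write $\mathrm{tow}_0(b)=b$ and $\mathrm{tow}_{i+1}(b)=2^{\mathrm{tow}_i(b)}$.

### 2.2 Separation in JoinSketch

JoinSketch splits $f=f_U+f_I$. The vector $f_U$ is recorded exactly in the frequent and medium parts, and $f_I$ goes to a Fast-AGMS array of $\ell$ counters. The second vector $g$ is split in the same way. Theorem 3 of [1] states the variance bound
$$\left(\|f_U\|^2\|g_I\|^2+\|g_U\|^2\|f_I\|^2+2\|f_I\|^2\|g_I\|^2\right)/\ell .$$
A key that is not held at the end contributes its whole frequency to $f_I$. A single bucket that stores full keys is a table in the sense of Section 2.1.

## 3 DECOYSTREAM AND THE CLOCK CASCADE

This section describes the hard streams and then the table behind the upper bound. Section 4 contains the proofs.

### 3.1 Rationale

The lower bound has two steps. The first defeats one entry. The frequent item arrives in bursts of many different lengths. Each burst is preceded by decoys that behave as the frequent item does when its bursts are shorter. A table that catches short bursts well is therefore occupied during long ones.

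The second step removes entries one at a time. We replace each arrival by a whole stream that is hard for $w-1$ entries. A table that carries an old key through such a stream is unlikely to find the new key, so it behaves like a one-entry table.

For the upper bound, stored keys earn credit from their occurrences and pay charges set by a clock. A fast clock evicts the frequent item, while a slow clock lets decoys stay. We slow the clock in stages of two entries each. Every stage reduces the excess speed to a fixed power less than one.

### 3.2 Construction of the Streams

A **source** is a distribution over streams of a common length, each with a designated key $x$. Table 1 defines its parameters. A source is a **$(w,\varepsilon)$-trap** if $\kappa\le1+\varepsilon$ and $p_w\le\varepsilon$.

**Table 1: Parameters of a source.**

| Symbol | Meaning |
|---|---|
| $r$ | $\mathbb E f_x$, assumed positive |
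| $\kappa$ | $\mathbb E\lVert f\rVert^2/r^2$ |
| $p_w$ | supremum, over $w$-entry tables, of the probability of ending with $x$ held |

**Blocks.** Fix an even integer $s\ge4$ and put
$$R=s^2,\qquad B=s^4,\qquad \theta=s^{-3},\qquad n=2sB^R,\qquad n_j=B^{R-j}.$$
A *level-$j$ block* has $B^j$ rows, each a set of $n$ distinct keys. Some rows are called *clean*. The block also has a list of $n_j$ keys called *tokens*, which need not occur in it.

A level-0 block is one clean row of fresh keys. Its tokens are $n_0$ further keys that occur nowhere.

For $1\le j\le R$, concatenate $B$ independent level-$(j-1)$ blocks on disjoint sets of keys. These are the *children*. To *join index $i$* is to give the $i$-th tokens of all children the same key. There are two cases.

- **Unmarked, with probability $1-\theta$.** Choose a uniform set $I\subseteq[n_{j-1}]$ of size $n_j$ and join its indices. The resulting keys are the tokens. Clean rows stay clean.
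- **Marked, with probability $\theta$.** Join all indices, and call the resulting keys *decoys*. Create $n_j$ fresh tokens. In each clean row of the last $B/2$ children, replace $n_j$ uniformly chosen keys by these tokens. Afterwards no row of the block is clean.

A block is streamed row by row, each row in an independent uniform order. **DecoyStream** is the level-$R$ block, with its only token as $x$.

**Composition.** Given sources $S$ and $S'$, the source $S\circ S'$ first draws a stream $y_1,\dots,y_m$ from $S$. We call its keys *outer keys*. Each $y_t$ is then replaced by an independent stream from $S'$, called a *segment*. The segment has $y_t$ as its designated key, and its other keys are fresh. The designated key of $S\circ S'$ is that of $S$.

### 3.3 Data Structure and Operations

For $u\le v$, let $N(u,v)$ count the occurrences of $e_u$ in positions $u,\dots,v$. A **clock** gives each position $t$ a charge $c_t\in(0,1]$ and declares it *open* or *closed*. Write $c(u,v)=\sum_{t=u}^v c_t$. Position $u$ is **alive at $t$ under $c$** if
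$$N(u,v)>c(u,v)\quad\text{for all } u\le v\le t .$$
This holds vacuously for $t=u-1$. An entry *follows* $u$ by storing $e_u$ at time $u$ and maintaining these two running sums.

**Stage.** A stage with rate $q$ and discount $\rho\le1$ turns an input clock $c$ into an output clock $c'$. It has a *waiting* entry and a *resident* entry.

**Algorithm 1: One stage at position $t$.**

1. Declare $t$ open in the output exactly when it is open in the input and the waiting entry is empty.
2. Toss a coin with heads probability $q$. On heads, if $t$ is open in the output, let the waiting entry follow $t$.
3. If the resident entry is empty, move the content of the waiting entry into it.
4. Set $c'_t=c_t$ if there is a resident, and $c'_t=\rho c_t$ otherwise.
5. Empty the waiting entry if its position is not alive at $t$ under $c$. Empty the resident entry if its position is not alive at $t$ under $\rho c$.

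**Cascade.** Given $T$ and $k\ge1$, put
$$\Phi=(k+1)T^2,\qquad q_0=\frac{T}{2^{56}\Phi},\qquad g_1=2^{16},\qquad g_{d+1}=g_d^{3/2}.$$
Let $L$ be the largest $d$ with $q_0g_d\le1$. Start from the clock in which every position is open and has charge 1. Pass it through stages $d=L,L-1,\dots,1$, which use independent coins. Stage $d$ has rate $q_0g_d$, and its discount is the largest power of two that is at most $g_d^{-7/4}$.

**Catchers.** The table has $\lceil12/(q_0T)\rceil$ further entries, which use the final clock and independent coins. An empty catcher follows each open position with probability $q_0$. It is *locked* permanently once its count exceeds $T/2$. Until then, it is emptied as soon as its position is no longer alive.

## 4 THEORETICAL ANALYSIS

### 4.1 Moments of DecoyStream

**Lemma 1.** *DecoyStream has $\kappa\le80s^3$.*

*Proof.* All tokens of a level-$j$ block occur in the same rows, once per row. Let $A_j$ be the number of these rows. A row is among them exactly when one and only one of its enclosing blocks at levels $1,\dots,j$ is marked, and the row lies in the second half of that block. Hence
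$$\mathbb EA_j=\tfrac12B^j\,j\theta(1-\theta)^{j-1}.$$
Since $R\theta=1/s$ and $A_j\le B^j$, we get
$$r\ge B^R/(4s),\qquad \mathbb EA_j\le B^j/s,\qquad \mathbb EA_j^2\le B^{2j}/s .$$
The frequency of a decoy in a marked level-$j$ block is a sum of $B$ independent copies of $A_{j-1}$. Its second moment is at most $B^{2j}/s^2+B^{2j-1}/s\le2B^{2j}/s^2$.

Every key in the final stream is a singleton, a decoy, or a token that is never joined further. Singletons contribute at most $nB^R=2sB^{2R}$ to $\mathbb E\|f\|^2$. The tokens and decoys of level $j$ contribute at most
$$B^{R-j}\left(n_j\frac{B^{2j}}s+\theta\, n_{j-1}\frac{2B^{2j}}{s^2}\right)=\frac{3B^{2R}}s .$$
Summing over the $s^2$ levels gives $\mathbb E\|f\|^2\le5sB^{2R}$, so $\kappa\le80s^3$. □

### 4.2 Tables with One Entry

Let $\eta_j$ be the supremum, over one-entry tables, of the probability of ending a level-$j$ block with one of its tokens held. Each level offers the table a new chance to find a token. The next lemma shows that the value of this chance falls exponentially in what the table can already achieve.

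**Lemma 2.** *If $\eta_{j-1}\le y/B$ with $0\le y\le B$, then $\eta_j\le(y+e^{-y/2})/B$. Consequently $\eta_j\le2\ln(j+1)/B$ for $0\le j\le R$.*

*Proof.* Fix the coins of the table and put $\eta=y/B$.

**Rows.** Say that a row *captures* a key if the key is held at the end of the row but not at its start. The keys in a row are distinct, so only the key held at the start can produce a match.

Condition on the contents of all rows, the orders of the earlier rows, and the position in the current row of the key held at its start, if that key is present. The table's actions in this row are then determined. A captured key, if there is one, is uniform among at least $n-1$ keys. So the row captures one of $n_j$ specified keys with conditional probability at most $2n_j/n$. Over all rows these bounds sum to
$$2B^jn_j/n=1/s. \tag{1}$$

**Four runs.** Draw the children and their row orders. We compare the table's runs on four streams built from them:

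- the *separate* run, in which no index is joined;
- the *joined* run, in which all indices are joined but no key is replaced;
- the *unmarked* run and the *marked* run, as defined in Section 3.2.

In the separate run, call child $b$ *caught* if one of its tokens is held at its end. The key held at the start of child $b$ does not occur in that child. Given the earlier children, child $b$ is therefore caught with probability at most $\eta$.

Let $\tau$ be the first caught child, with $\tau=\infty$ if there is none. Let $z$ be the token held at its end. The separate, joined and unmarked runs have the same view through child $\tau$.

In the joined run, let *keep* be the event that $\tau\le B$ and $z$ is held at the end of every later row. Let *drop* be the event that $\tau\le B$ and keep fails. Put
$$\alpha=\Pr[\text{keep}],\qquad\beta=\Pr[\text{drop}],\qquad\gamma=\Pr[\tau>B/2].$$

**The unmarked run.** The set $I$ is independent of the separate and joined runs, and it contains each index with probability $1/B$.

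First suppose that $\tau\le B$ and the index of $z$ lies in $I$. Then the unmarked and joined runs agree up to and including the first row at whose end $z$ is not held. The keep case contributes at most $\alpha/B$ to the success probability.

In the drop case, success requires capturing a token in that row or a later one. Whether a row is the first drop row is determined by the information on which we conditioned above. By (1), this case contributes at most $\beta/(Bs)$.

In every other successful run, the first child that ends with a joined token held is some $b>\tau$. Up to that point the run agrees with the separate run. For each $b$, this has probability at most $\Pr[\tau<b]\,\eta/B$. The success probability $P_U$ of the unmarked run thus satisfies
$$B\,P_U\le\alpha+\frac\beta s+\eta\sum_{b=1}^B\Pr[\tau<b]. \tag{2}$$

**The marked run.** This run agrees with the joined run until a new token is captured. A key captured by the joined run in a clean row of the second half is chosen for replacement with probability $n_j/n$, independently of that run.

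If $\tau\le B/2$ and keep occurs, the joined run captures nothing in the second half. So the success probability $P_M$ is at most $(\beta+\gamma)B^jn_j/n=(\beta+\gamma)/(2s)$. Since $B\theta=s$,
$$B\theta\,P_M\le(\beta+\gamma)/2. \tag{3}$$

**Combining the cases.** We have $1/s+1/2\le1$ and $\alpha+\beta=\Pr[\tau\le B]$. By (2) and (3), the overall success probability $P$ satisfies
$$B\,P\le\Pr[\tau\le B]+\eta\sum_{b=1}^B\Pr[\tau<b]+\gamma. \tag{4}$$
Define $\delta_b=\eta\Pr[\tau\ge b]-\Pr[\tau=b]$, which is nonnegative, and let $\Delta=\sum_{b=1}^B\delta_b$. The first two terms on the right of (4) sum to $y-\Delta$. Also
$$\Pr[\tau>b]=(1-\eta)\Pr[\tau>b-1]+\delta_b ,$$
so $\gamma\le(1-\eta)^{B/2}+\Delta\le e^{-y/2}+\Delta$. Hence $BP\le y+e^{-y/2}$.

The last claim follows by induction from $\eta_0=0$ and $2\ln j+1/j\le2\ln(j+1)$. □

**Theorem 3.** *For every sufficiently small $\varepsilon>0$, there is a $(1,\varepsilon)$-trap of length at most $2^{\varepsilon^{-7}}$.*

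*Proof.* Let $s$ be the least even integer that is at least $\varepsilon^{-3}$. Concatenate $t=\lceil80s^3/\varepsilon\rceil$ independent copies of DecoyStream that share $x$ and no other key.

The mean frequency of $x$ is $tr$, and the expected squared norm is $t\kappa r^2+t(t-1)r^2$. By Lemma 1, this is at most $(1+\varepsilon)(tr)^2$.

Until $x$ is held at the end of a copy, the view is the same as if the copies had distinct designated keys. By Lemma 2, the success probability is at most
$$t\cdot\frac{2\ln(s^2+1)}{s^4}=O\!\left(\varepsilon^2\log\frac1\varepsilon\right)\le\varepsilon .$$
The length is $2tsB^{2R}=2^{O(s^2\log s)}\le2^{\varepsilon^{-7}}$. □

### 4.3 Tables with Many Entries

**Lemma 4.** *Let $S$ have length $m$, and let $w\ge2$. Then*
$$\kappa(S\circ S')\le\kappa(S)\,\kappa(S'),\qquad p_w(S\circ S')\le p_1(S)+m\,p_{w-1}(S').$$

*Proof.* The mean frequencies of the designated keys multiply. Consider an outer key that occurs $h$ times in the outer stream. By Cauchy–Schwarz, this key and the fresh keys of its $h$ segments contribute at most $h$ times the sum of the squared norms of those segments. In expectation this is $h^2\,\mathbb E_{S'}\|f\|^2$. Summing over the outer keys proves the first inequality.

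Now fix a $w$-entry table $\mathcal A$. Call a segment *bad* if it is the first at whose end $\mathcal A$ holds two distinct outer keys.

If segment $t$ is bad, then $\mathcal A$ entered it holding an outer key $z\ne y_t$ and left it holding both $z$ and $y_t$. Since $z$ does not occur in the segment, it was held throughout. So at most $w-1$ entries held keys of the segment at any time, and none did at its start.

Condition on the outer stream and on the run before segment $t$. A $(w-1)$-entry table can simulate $\mathcal A$ on this segment, giving up if $z$ is discarded. The segment is an independent draw from $S'$, so it is bad with probability at most $p_{w-1}(S')$.

Finally, we build a one-entry table $\mathcal A'$ for $S$. It holds whichever outer key $\mathcal A$ holds. When $y_t$ arrives, $\mathcal A'$ learns whether $y_t$ equals that key. It draws a segment privately, with placeholder keys, and this one answer lets it reproduce the view of $\mathcal A$ exactly. It then keeps its key, stores $y_t$, or empties its entry, to match $\mathcal A$. It gives up at a bad segment.

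If $\mathcal A$ succeeds and no segment is bad, then $\mathcal A'$ succeeds. This proves the second inequality. □

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $w\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are an integer $T_0\ge1$ and a source of length at most $\mathrm{tow}_w(\varepsilon^{-17})$ such that:*

1. *every stream of the source has $f_x\ge T_0$ and $\sigma\le\varepsilon T_0$;*
2. *every $w$-entry table ends holding $x$ with probability at most $\varepsilon$.*

*Proof.* Put $\delta=\varepsilon^2/16$, $a_1=3/\delta$ and $a_{i+1}=3a_i2^{a_i^7}$. By Theorem 3, there is a $(1,1/a_i)$-trap $S_i$ of length $m_i\le2^{a_i^7}$.

We claim that $S_i\circ(S_{i+1}\circ\cdots\circ S_w)$ is a $(w-i+1,\,3/a_i)$-trap. This is clear for $i=w$. For smaller $i$, Lemma 4 and downward induction give
$$\kappa\le\Big(1+\frac1{a_i}\Big)\Big(1+\frac3{a_{i+1}}\Big)\le1+\frac3{a_i},\qquad p_{w-i+1}\le\frac1{a_i}+\frac{3m_i}{a_{i+1}}\le\frac2{a_i}.$$

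Taking $i=1$ gives a $(w,\delta)$-trap of length $\prod_i m_i\le a_{w+1}$. For $a_i\ge10$ we have $a_{i+1}^8\le2^{a_i^8}$. So for small $\varepsilon$ the length is at most $\mathrm{tow}_w(a_1^8)\le\mathrm{tow}_w(\varepsilon^{-17})$.

For this trap,
$$\mathbb E\big[(f_x-r)^2+\sigma^2\big]=\mathbb E\|f\|^2-r^2\le\delta r^2 .$$
By Markov's inequality, $(f_x-r)^2+\sigma^2\le\varepsilon^2r^2/4$ with probability at least $3/4$. Condition on this event and put $T_0=\lceil r/2\rceil$. Then property 1 holds, and every table succeeds with probability at most $4\delta/3\le\varepsilon$. □

**Corollary 6.** *For each fixed $k>0$, $W(T,k)\ge\log^*T-O(1)$. Uniformly over integers $k\ge1$, $W(T,k)=\Omega(k+\log^*T)$.*

*Proof.* Let $\varepsilon=\min(\varepsilon_0,1/2,\sqrt k/2)$. For large $T$, take the largest $w$ with $\mathrm{tow}_w(\varepsilon^{-17})\le T$. Then $w=\log^*T-O(1)$, and Theorem 5 gives a source with $T_0\le T$.

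Repeat each arrival $\lceil T/T_0\rceil$ times in a row. Now $f_x\ge T$ and $\sigma\le2\varepsilon T$. A table for the original stream can simulate the repetitions, so $W(T,k)>w$. For $k\ge1$, the value of $\varepsilon$ does not depend on $k$.

The bound $W(T,k)\ge2k/3$ follows from a standard planting argument. Take $T$ rows of $kT$ fresh keys, and replace one uniform position in each row by $x$. The view contains no match until $x$ is held at the end of a row. That event has probability at most $T\cdot w/(kT)=w/k$. □

### 4.4 Effectiveness of the Clock Cascade

For a clock, let $V(t)$ be the number of open positions $u\le t$ that are alive at $t$.

**Lemma 7.** *Consider a stage with rate $q$ and discount $\rho$ on a stream of length $m$. Suppose its input clock is independent of its coins and satisfies $\mathbb EV(t)\le\Lambda$ for all $t$. Then:*

*(a) $\mathbb E\,c'(1,m)\le\rho\,\mathbb E\,c(1,m)+2q\|f\|^2/\rho$;*

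*(b) the output clock satisfies $\mathbb EV'(t)\le\Lambda+1/q$ for all $t$;*

*(c) the stage closes any given position with probability at most $q\Lambda$.*

*Proof.* (a) Suppose $u$ is the resident in step 4 for the last time at $t$. Then $u$ was alive at $t-1$ under $\rho c$, so
$$c(u,t)\le f_{e_u}/\rho+1\le2f_{e_u}/\rho .$$
This bounds the undiscounted charges caused by $u$. Only positions with heads become residents, and $\sum_uf_{e_u}=\|f\|^2$.

(b) Let $v(u)$ be the first time at or after $u$ at which the resident entry is empty just before step 3, or $\infty$ if there is none. It is determined by the input clock and the coins before $u$. The two clocks have equal charges on $[u,v(u)-1]$.

Suppose $u$ is counted by $V'(t)$. If $v(u)>t$, then $u$ is also counted by $V(t)$. Otherwise, because $c'\ge\rho c$, the position $u$ is *eligible*, meaning that:

- $u$ is open in the output and $v(u)\le t$;
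- $u$ is alive at $v(u)-1$ under $c$;
- $u$ is alive at $t$ under $\rho c$.

Eligibility is independent of the coin of $u$. An eligible position with heads waits until $v(u)$, becomes the resident, and is still the resident after time $t$. At most one position can do this. Hence $q\cdot\mathbb E[\text{number of eligible positions}]\le1$.

(c) If the stage closes $t$, its waiting entry follows a position that has heads, is open in the input, and is alive at $t-1$ under $c$. The expected number of such positions is at most $q\Lambda$. □

**Theorem 8.** *Given $T\ge4$ and $k\ge1$, the table of Section 3.3 has $O(k+\log\log T)$ entries. Suppose $f_x\ge T$ and $\sigma^2\le kT^2$. In any arrival order, with probability at least $7/8$, the table ends holding $x$ with a count greater than $f_x-T/2$.*

*Proof.* There are $O(k)$ catchers and $L=O(\log\log(1/q_0))$ stages, which gives the size.

Locks are permanent, so we may cut the stream at the $T$-th occurrence of $x$. Its length $m$ then satisfies $m\le\|f\|^2\le\Phi$.

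**The clock.** We claim that after stage $d$ the expected total charge is at most $g_d^3q_0\Phi$. The initial clock meets this bound for $d=L+1$, because $q_0g_{L+1}>1$. By Lemma 7(a), stage $d$ then gives at most
$$\big(g_d^{-7/4}g_d^{9/2}+4g_d\,g_d^{7/4}\big)q_0\Phi=5g_d^{11/4}q_0\Phi\le g_d^3q_0\Phi .$$

No position is alive at its own arrival under the initial clock, so that clock has $V(t)=0$. By Lemma 7(b), $\mathbb EV(t)\le2/(q_0g_d)$ after stage $d$. By Lemma 7(c), stage $d$ closes a given position with probability at most $2g_d^{-1/2}$. The final clock therefore satisfies
$$\mathbb E\,c(1,m)\le T/256,\qquad q_0\,\mathbb EV(t)\le2^{-15},\qquad\Pr[t\text{ is closed}]\le2^{-6}. \tag{5}$$

**Surviving occurrences.** At most $c(1,m)$ occurrences of $x$ fail to be alive at $m$. To see this, take the first such occurrence $u$ and a time $v$ with $N(u,v)\le c(u,v)$, and repeat after $v$. The resulting intervals are disjoint and cover all such occurrences.

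**The catchers.** Let $U$ be the set of the first $\lceil T/2\rceil$ occurrences of $x$. A catcher that follows some $u\in U$ alive at $m$ becomes locked on $x$ and misses fewer than $T/2$ of its occurrences. For one catcher, these events are disjoint over $u$.

Condition on the clock. Keys of frequency above $T/2$ occupy at most $2\Phi/T$ positions, and $2q_0\Phi/T=2^{-55}$. So a catcher is occupied just before $u$ with probability at most $q_0V(u-1)+2^{-55}$. It therefore succeeds with probability at least $q_0(|U|-X)$, where
$$X=\#\{u\in U: u\text{ is closed}\}+c(1,m)+\sum_{u\in U}\big(q_0V(u-1)+2^{-55}\big).$$

By (5), $\mathbb EX\le|U|/32$, so $X\le|U|/2$ with probability at least $15/16$. In that case the catchers succeed independently, each with probability at least $q_0T/4$. The total failure probability is at most $1/16+e^{-3}<1/8$. □

This table does not need unlimited side memory. Every charge is a power of two that is at least $q_0^{O(1)}$, so each running sum takes $O(\log(kTm))$ bits.

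## 5 APPLICATIONS

### 5.1 Applications in Inner-Product Estimation

**Corollary 9.** *Replace the frequent and medium parts of JoinSketch by any $w$-entry table, and use one Fast-AGMS array of $\ell$ counters whose hash functions are independent of the table. For every $0<\varepsilon\le\varepsilon_0$, there are two streams of length at most $\mathrm{tow}_w(\varepsilon^{-17})$ on which the variance is at least $1-2\varepsilon$ times that of plain Fast-AGMS with $\ell$ counters. Recording the most frequent item of each stream exactly would make this ratio at most $\varepsilon^2$.*

*Proof.* By Theorem 5 and averaging, there is a stream with $\sigma\le\varepsilon f_x$ on which the table ends holding $x$ with probability at most $\varepsilon$. For this stream,
$$\mathbb E\|f_I\|^2\ge(1-\varepsilon)f_x^2\ge(1-2\varepsilon)\|f\|^2 .$$

Let the second stream be one occurrence of a new key $y$. Write $h$ and $\xi$ for the hash and sign functions of the array. If $y$ is held, the estimate is
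$$\xi(y)\sum_i f_{I,i}\,\xi(i)\,\mathbf 1[h(i)=h(y)].$$
Otherwise it is the same expression with $f$ in place of $f_I$. Given the tables, its mean is zero and its variance is at least $\|f_I\|^2/\ell$. Plain Fast-AGMS has variance $\|f\|^2/\ell$, and exact separation gives $\sigma^2/\ell$. □

The corollary covers the single-bucket setting of [1, Section 4.3]. It also covers several buckets when the bucket hash functions are fixed and the universe is large, since all keys can then be given the same hash values. Here $w$ counts every entry that those keys can reach. It does not cover a bucket hash hidden from the adversary, a rule that reads the sketch, or a frequent part that grows without bound.

### 5.2 Applications in Finding Frequent Items

BPTree finds all items with $f_x\ge\varepsilon\|f\|$, with constant success probability, using $O(\varepsilon^{-2}\log(1/\varepsilon))$ words [4]. On the streams of Theorem 5 it needs $O(1)$ words. Hence the hashing in BPTree cannot be replaced by equality tests against a constant number of stored keys, even with unlimited counters and computation.

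## 6 RELATED WORK

### 6.1 Counter-Based Algorithms

Misra–Gries [6], SpaceSaving [7] and sample-and-hold [8] are tables in our sense, with guarantees in terms of the $\ell_1$ norm. Demaine et al. [9] proved upper and lower bounds for tables of this kind in terms of an item's share of the stream. Ben Basat et al. [10] analyzed randomized admission on i.i.d. Zipf streams. The clock cascade takes charging from [6] and sampled admission from [8].

### 6.2 Finding ℓ₂-Frequent Items

Pick-and-Drop [5] uses sampling to find $\ell_p$ heavy hitters for $p\ge3$. The closest upper bound to ours is that of Jayaram, Woodruff and Zhou [3]. Their sample-and-hold algorithm handles $p=2$ in polylogarithmic space by comparing only counters of similar age. With a known threshold, Theorem 8 makes the number of stored keys doubly logarithmic.

The closest negative results are the counterexamples in [3, 4] to particular sampling algorithms. The one in [3] already uses items that look frequent only locally. Theorem 5 applies to every equality-testing rule, and we know of no earlier superconstant lower bound for a single dominant item in this model.

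Three of our tools have familiar relatives. Lemma 4 is in the spirit of round elimination [11]. Lemma 7(b) resembles the sampling lemma of Gärtner and Welzl [12]. The count of surviving occurrences is a discrete form of Riesz's rising sun lemma, and a similar count appears in [5].

## 7 CONCLUSION

No equality-testing replacement rule with a constant number of entries retains an ℓ₂-dominant item in every arrival order. For each fixed $k>0$,
$$\log^*T-O(1)\le W(T,k)\le O(\log\log T).$$
For integers $k\ge\log\log T$, the bounds match and $W(T,k)=\Theta(k)$. We have not determined the growth of $W(T,1)$ between the two bounds.
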